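# Approximate Bayesian computation by bisection: recalibrating surrogate posteriors at polynomial simulation cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate Bayesian computation (ABC) can use a learned surrogate posterior as its summary statistic, but selecting among prior draws may then require exponentially many simulations in the parameter dimension. We study a procedure that instead draws the parameter one binary digit at a time, using one conditional probability of the surrogate as the summary for each digit. We assume a uniform prior on a cube, possibly after reparametrization, and a simulator that can be run at chosen parameters. Errors concern the law of one draw and are averaged over the prior predictive distribution. With $L$ digits, $O(VL^2/\delta)$ simulations bring the Kullback–Leibler error within $\delta$ of that of the best recalibration of the surrogate, in which each conditional probability is transformed by its own function of variation at most $V$, where $V\ge1$. This holds for every model and every surrogate. For $V\ge5$ and small $\delta$, the cost is optimal in the worst case among all adaptive methods, while methods that simulate before seeing the data can need order $2^L$ simulations. A variant without preliminary training competes with all Gaussian locally linear surrogates of a given order, up to a discretization term. Its simulation cost is polynomial, but no efficient implementation is given.

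**Keywords** Approximate Bayesian computation, surrogate posteriors, Gaussian mixtures, oracle inequality, simulation complexity, curse of dimensionality.

## 1 Introduction

Approximate Bayesian computation (ABC) approximates a posterior distribution $\pi(\theta\mid y)$ using only a simulator. In its rejection form, it draws parameters from the prior, simulates data for each, and keeps those whose data resemble the observation $y$. Fearnhead and Prangle (2012) proposed to judge resemblance through estimated posterior means. Forbes et al. (2021) learn a Gaussian mixture approximation of the whole posterior, called a surrogate, and compare data sets through their surrogates. Their experiments show that the ABC step can sharpen a crude surrogate, and they give convergence results for a vanishing tolerance.

The value of such a two-stage method depends on a question that these results leave open: how many simulations does the ABC step need to improve on the surrogate? For rejection, the answer can be exponential in the dimension $\ell$ of $\theta$. If the posterior lives on a set of prior probability $\sigma^\ell$, a table of far fewer than $\sigma^{-\ell}$ draws will probably miss it, even when the surrogate is exact.

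We show that a large class of corrections becomes available at polynomial cost when the surrogate is consulted one number at a time. The parameter is located by $L$ successive bisections. At each of them, we simulate $M$ data sets from the current region and rank them, together with $y$, by the probability that their surrogate gives to the right half. We then follow a neighbour of $y$ in this ranking. No distance or tolerance has to be chosen.

Our results assume a uniform prior on a cube and measure the error of one draw, on average over data generated from the model.

1. The Kullback–Leibler error exceeds that of the best recalibration of the surrogate by at most $6VL/(M+1)$ (Theorem 1). A recalibration may use a different function of variation at most $V$ in each of exponentially many regions. No smoothness, identifiability or mixing condition is needed, and the dimension of the data does not appear.
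2. For $V\ge5$ and $\delta<1/48$, the resulting cost $VL^2/\delta$ for error $\delta$ is optimal up to a constant, in the worst case over surrogates and models (Theorem 2).
3. Methods that simulate before seeing $y$ need order $2^L$ simulations for the same task in the worst case, already for $V=1$ (Theorem 3). Thus the ABC step cannot in general be replaced by a polynomial amount of further training.
4. If the summary is learned afresh at each bisection, a polynomial total number of simulations suffices to compete with every surrogate of the family used by Forbes et al. (2021), up to a discretization term (Theorem 4 and Corollary 2). This bounds simulations only, not computing time.

Section 2 discusses earlier work. Sections 3 and 4 describe the surrogates and the procedures. The results are stated in Section 5, illustrated in Section 6 and proved in Section 8.

## 2 Related work

The classical error bounds for rejection ABC deteriorate with the dimension of the summary (Blum, 2010; Barber et al., 2015; Biau et al., 2015). Forbes et al. (2021) and Lu and Wong (2025) use the posterior itself as a summary and study a vanishing tolerance. Frazier et al. (2024) and Li and Tang (2026) bound the error of learned posteriors. The latter also refine them by ABC, but their oracle inequality concerns the training stage. We know of no earlier guarantee for the ABC stage that holds for every model at a cost polynomial in the dimension.

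Several ingredients of the procedure are known. A scalar statistic is sufficient for a choice between two models (Prangle et al., 2014), and a classifier can be calibrated by simulation (Cranmer et al., 2015). Clarté et al. (2021) use nearest-neighbour ABC on one component at a time, inside a Gibbs sampler whose convergence needs further conditions. O'Hagan et al. (2024) use trees on the parameter space to design ABC proposals, and Rodrigues et al. (2018) recalibrate approximate marginal posteriors. The closest construction is that of Leonte et al. (2025), who factorize the posterior by coordinates, apply the Kullback–Leibler chain rule, and calibrate one classifier per coordinate. Their simulations precede the observation, so Theorem 3 applies to their method.

Sampling by successive binary decisions is classical (Jerrum et al., 1986; Beygelzimer et al., 2009). Golowich et al. (2026) study its query complexity when approximate probabilities, rather than simulations, are available.

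Our proofs borrow three devices. These are the representation of a convex kernel as a mixture of triangular ones (Pólya, 1949), the merging formula of Vovk and Petej (2014), and progressive mixtures (Barron, 1987) over the patterns of a Vapnik–Chervonenkis class (see Bhatt and Kim, 2021).

## 3 Surrogate posteriors as sequences of binary decisions

The parameter space $\Theta=[0,1)^\ell$ carries the uniform prior. A prior with a density is brought to this form by its successive conditional distribution functions (Rosenblatt, 1952), provided they can be computed and inverted. The data space $\mathcal Y$ is standard Borel, and a model is any Markov kernel $f_\theta$ from $\Theta$ to $\mathcal Y$. One simulation is one draw from $f_\theta$ at a chosen $\theta$.

Let $(\theta,Y)$ follow the joint law. The risks of an approximate posterior $q$ are
$$
\mathcal R(q)=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid Y),q(\cdot\mid Y)\big),\qquad
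\mathcal R_{\rm TV}(q)=\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid Y),q(\cdot\mid Y)\big),
$$
where the total variation distance takes values in $[0,1]$. For a sampler, $q(\cdot\mid y)$ is the law of its output, including the randomness of its simulations.

**Nodes.** Fix $b\ge1$ and put $L=\ell b$. A node $v=(j,u,I)$ records that $\theta_{<j}=u$ and $\theta_j\in I$, where $I$ is a dyadic interval of length at least $2^{-b}$. It is *terminal* if the length is $2^{-b}$, and *inner* otherwise.

Let $P_v$ be the conditional law of $(\theta,Y)$ at $v$. Under it, $\theta_{<j}=u$, the coordinate $\theta_j$ is uniform on $I$, the later coordinates are independent and uniform, and $Y\sim f_\theta$. At an inner node, let $B$ indicate that $\theta_j$ lies in the right half $I^+$ of $I$, and put
$$
s_v^*(y)=P_v(B=1\mid Y=y).
$$
We read $b$ digits of $\theta_1$, then $\theta_1$ itself, then $b$ digits of $\theta_2$, and so on. In this way $\theta$ visits $L$ inner nodes $v_1,\dots,v_L$ and $\ell$ terminal nodes. Families indexed by nodes are always jointly measurable.

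**Sequential samplers.** Functions $h_v:\mathcal Y\to[0,1]$ define an approximate posterior $Q[h]$. At an inner node, it moves to the right half with probability $h_v(y)$. At a terminal node, it draws $\theta_j\in I$ from a fixed rule, called the *completion*. The *uniform completion* draws uniformly on $I$. The chain rule (Lemma 1) gives
$$
\mathcal R(Q[h])=\sum_{t=1}^L\mathbb E\,\mathrm{kl}\big(s^*_{v_t}(Y),h_{v_t}(Y)\big)+C_b, \tag{1}
$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws. The discretization term $C_b$ is the sum, over the terminal nodes visited by $\theta$, of the expected divergences between the true law of $\theta_j$ given the node and $Y$, and the completion. It does not depend on $h$. We write $C_b^{\rm TV}$ for its analogue in total variation.

**Scores.** A *score* is any real function $s_v$ of the data. A surrogate $p(\theta\mid y)$, with a positive density on $\Theta$ or on $\mathbb R^\ell$, provides the scores
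$$
s_v(y)=\frac{p(\theta_j\in I^+\mid\theta_{<j}=u,\,y)}{p(\theta_j\in I\mid\theta_{<j}=u,\,y)}. \tag{2}
$$
It also provides the *surrogate completion*, which is its conditional law of $\theta_j$ restricted to $I$. With these choices, $Q[s]$ is obtained from $p$ by truncating each conditional law to $[0,1)$. Its density on $\Theta$ is at least that of $p$, so
$$
\mathcal R(Q[s])\le\mathcal R(p). \tag{3}
$$

Forbes et al. (2021) use the Gaussian locally linear mapping (GLLiM) of Deleforge et al. (2015),
$$
p_G(\theta\mid y;\phi)=\sum_{k=1}^K\eta_k(y)\,\mathcal N(\theta;A_ky+b_k,\Sigma_k),\qquad
\eta_k(y)\propto\pi_k\,\mathcal N(y;c_k,\Gamma_k),
$$
with $y\in\mathbb R^d$. Its conditional laws are univariate Gaussian mixtures. Its scores therefore have the closed form
$$
s_v(y)=\frac{\sum_k e^{P_k(y)}\{\Phi(\alpha_k(y)+2\beta_k)-\Phi(\alpha_k(y)+\beta_k)\}}
{\sum_k e^{P_k(y)}\{\Phi(\alpha_k(y)+2\beta_k)-\Phi(\alpha_k(y))\}}. \tag{4}
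$$
Here $\Phi$ is the normal distribution function, $P_k$ is a polynomial of degree at most two, $\alpha_k$ is affine and $\beta_k>0$. The coefficients depend on $v$ and $\phi$.

**Recalibrations.** A *link* is a function $g:\mathbb R\to[0,1]$. Its variation is the supremum of $\sum_i|g(x_{i+1})-g(x_i)|$ over finite increasing sequences. Let $\mathcal G(V)$ be the set of families $g=(g_v)$ of links of variation at most $V$. The corresponding recalibration is $Q[g\circ s]$, which uses the probability $g_v(s_v(y))$ at $v$. Links at different nodes are unrelated, and $\mathcal G(1)$ contains all families of monotone links.

## 4 Bisection ABC

### 4.1 With a given surrogate

**Algorithm 1** Bisection ABC. Given $y$, scores $s$ and a completion, traverse the nodes as in Section 3. At each inner node $v$:

1. **Simulation.** Draw $M$ fresh independent pairs from $P_v$. Let $z_1,\dots,z_M$ be their data and $B_1,\dots,B_M$ their values of $B$. Put $z_0=y$.
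2. **Ranking.** Sort $z_0,\dots,z_M$ by $s_v$, breaking ties with independent uniform variables $\xi_0,\dots,\xi_M$. Regard the first and last elements as adjacent.
3. **Selection.** Choose one of the two neighbours $z_m$ of $z_0$ with a fair coin. Move to the right half if $B_m=1$, and to the left half otherwise.

One draw uses $LM$ simulations. Its law is denoted by $q_M(\cdot\mid y)$. Only the order of the scores matters.

### 4.2 With locally learned scores

Let $\mathcal S$ be a family of scores, measurably indexed by a Borel subset of a Euclidean space. Fix an integer $r\ge2$ and put $M=r^2-1$.

**Algorithm 2** Bisection ABC without preliminary training. Use the uniform completion. At each inner node:

1. **Simulation.** Generate $z_m$, $B_m$ and $\xi_m$ as in Algorithm 1.
2. **Candidate partitions.** For each $s\in\mathcal S$, sort $z_0,\dots,z_M$ by $s$, breaking ties with the $\xi_m$. Cut the list into $r$ consecutive blocks of size $r$.
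3. **Label model.** Define a law $\mu$ on $\{0,1\}^{M+1}$ as follows. Choose one of the distinct partitions uniformly, give each block an independent uniform success probability, and draw the labels independently with these probabilities.
4. **Selection.** Draw $\tau$ uniformly from $\{0,\dots,M\}$. Move to the right half with probability $\mu(B_0=1\mid B_1,\dots,B_\tau)$.

The law of the output is denoted by $q_r^{\rm loc}$.

## 5 Theoretical properties

### 5.1 An oracle inequality

**Theorem 1.** *For every model, scores, completion, $M\ge3$ and $V\ge0$,*
$$
\mathcal R(q_M)\le\inf_{g\in\mathcal G(V)}\mathcal R(Q[g\circ s])+\frac{6VL}{M+1}. \tag{5}
$$
*Moreover, for every $g\in\mathcal G(V)$,*
$$
\mathcal R_{\rm TV}(q_M)\le2\sum_{t=1}^L\mathbb E\big|s^*_{v_t}(Y)-g_{v_t}(s_{v_t}(Y))\big|+C_b^{\rm TV}+\frac{2VL}{M+1}. \tag{6}
$$

The algorithm does not use $V$, so these bounds hold for all $V$ at once. Three choices of links are informative.

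- Constant links and the uniform completion show that the output is never worse than the prior, whatever the scores.
- Identity links, the scores (2) and the surrogate completion give $\mathcal R(q_M)\le\mathcal R(p)+6L/(M+1)$. Any Kullback–Leibler bound for the training stage, such as that of Rakhlin et al. (2005) used by Forbes et al. (2021), thus becomes a finite-budget bound for both stages.
- If each $s_v^*$ is a monotone function of $s_v$, then $\mathcal R(q_M)\le C_b+6L/(M+1)$, however inaccurate the values of the scores are.

**Sketch of the proof.** On the quantile scale of the score, following a random neighbour has the same law as two successive operations. First report a random arc containing the observation, then sample exactly from the posterior given that arc. Exact conditioning does at least as well, in logarithmic loss, as any prediction that is constant on the arc. A link can be replaced by such a constant at a loss no larger than its oscillation, whose mean is $O(V/M)$. The chain rule adds these losses along the path of the true parameter, so they do not compound. Details are in Section 8.1.

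A scalar score can lose information about the next digit. Refining it removes this loss in the limit, while keeping a finite-budget guarantee. Let $\iota:\mathcal Y\to[0,1)$ be a Borel injection and $m=\lceil\sqrt M\rceil$. Let $\tilde q_M$ be the output law of Algorithm 1 with the surrogate completion and the scores $\lfloor ms_v\rfloor+\iota$, where $s_v$ is given by (2).

**Corollary 1.** *For every model and every fixed surrogate with $\mathcal R(p)<\infty$,*
$$
\mathcal R(\tilde q_M)\le\mathcal R(p)+\frac L{\sqrt M}+\frac{6L}{M+1}\quad(M\ge3),
\qquad
\lim_{b\to\infty}\lim_{M\to\infty}\mathcal R(\tilde q_M)=0.
$$

### 5.2 Optimality of the simulation cost

For the lower bounds, take $\mathcal Y=[0,1)^L$, the uniform completion, and the score $y_t$ at the $t$-th bisection. When $b=1$, these scores induce the same rankings as the single Gaussian surrogate $\mathcal N(y,\mathrm I_\ell)$. Let $\mathcal M(V)$ be the class of models whose posterior equals $Q[g\circ s]$ for some $g\in\mathcal G(V)$.

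A *sampler with budget $T$* receives $y$, calls the simulator at adaptively chosen parameters, and returns any point of $\Theta$. It knows the class but not the model, and has unlimited computing power. In each model of the class, its expected number of calls is at most $T$.

**Theorem 2.** *Let $V\ge5$ and $T\ge VL^2$. With infima over all samplers with budget $T$,*
$$
\frac{VL^2}{48T}\le\inf_q\sup_{\mathcal M(V)}\mathcal R(q)\le\frac{6VL^2}{T},
\qquad
\frac{VL^2}{48T}\le\inf_q\sup_{\mathcal M(V)}\mathcal R_{\rm TV}(q)\le\frac{2VL^2}{T}.
$$
*Algorithm 1 with $M=\lfloor T/L\rfloor$ attains both upper bounds.*

The lower bound covers Markov chain and sequential Monte Carlo ABC, as well as sequentially trained neural estimators.

### 5.3 Simulating before the observation

A *table sampler of size $T$* makes at most $T$ calls, possibly adaptively, before it receives $y$, and none afterwards. This includes the procedures of Forbes et al. (2021), regression adjustments of a prior table, and amortized estimators trained on $T$ simulations.

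**Theorem 3.** *For every table sampler of size $T$ and every integer $0\le n\le L$,*
$$
\sup_{\mathcal M(1)}\mathcal R_{\rm TV}(q)\ge1-T2^{-n}-(5/6)^{L-n}.
$$
*In particular, for $L\ge8$, a worst-case error of at most $1/2$ requires $T\ge2^{L-10}$.*

On the same class, (6) shows that Algorithm 1 reaches error $\delta$ with $O(L^2/\delta)$ simulations.

### 5.4 Removing the preliminary training

**Theorem 4.** *Suppose that the sets $\{(z,z'):s(z)<s(z')\}$, $s\in\mathcal S$, have Vapnik–Chervonenkis (VC) dimension $D<\infty$. For every model, every choice of scores $s_v\in\mathcal S$ and every $g\in\mathcal G(V)$,*
$$
\mathcal R(q^{\rm loc}_r)\le\mathcal R(Q[g\circ s])+L\left\{\frac{V+\log(r+1)}{r}+\frac{D\log(r^4+1)}{r^2}\right\}.
$$

**Corollary 2.** *Let $\mathcal Y=\mathbb R^d$, $K\ge1$ and $0<\delta<1$, and let $\mathcal S$ consist of all functions of the form (4). For a suitable $r$, Algorithm 2 uses $O(L^3/\delta^2+K^4d^4L^2/\delta)$ simulations per draw, up to logarithmic factors, and satisfies in every model*
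$$
\mathcal R(q^{\rm loc}_r)\le\inf_\phi\mathcal R\big(p_G(\cdot\mid\cdot\,;\phi)\big)+C_b+\delta .
$$
*Here $C_b$ refers to the uniform completion, and the infimum is over all $K$-component GLLiM parameters.*

**Remark.** The convergence theorem of Forbes et al. (2021) for learned surrogates assumes a compact data space and components bounded away from zero. As they note, this excludes GLLiM itself. Corollary 2 needs neither condition, and Theorem 4 even lets the comparator use a different $\phi$ at each node. These results concern Algorithm 2, which enumerates rankings, and not the maximum likelihood estimator.

## 6 Illustrations

### 6.1 A warped multimodal posterior

Let $H_1,\dots,H_\ell$ be unknown measurable functions, and let
$$
y_j=2\theta_j+H_j(\theta_{<j})+\varepsilon_j\pmod 1,\qquad j=1,\dots,\ell,
$$
with independent $\varepsilon_j$ uniform on $[0,\sigma)$ and $\sigma\le1/2$. Each factor of the likelihood integrates to one in its own $\theta_j$. Hence, given $\theta_{<j}$ and $y$, the coordinate $\theta_j$ is uniform on the two arcs where $2\theta_j$ falls in
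$$
W=(y_j-H_j-\sigma,\;y_j-H_j]\pmod1 .
$$
The posterior has $2^\ell$ branches and total volume $\sigma^\ell$. The surrogate $\mathcal N(y,\mathrm I_\ell)$ has total variation error at least $1-\sigma^\ell$. Any rule returning one of $T$ prior draws has error at least $1-T\sigma^\ell$.

Run Algorithm 1 with this surrogate and the uniform completion. Its scores increase strictly with $y_j$. For $I=[0,1)$ we have $s_v^*=1/2$, and for shorter intervals
$$
s_v^*=|W\cap 2I^+|\,/\,|W\cap 2I|,
$$
which we set to zero when the denominator vanishes. As $y_j$ goes round the circle, this function rises once and falls once. It is therefore a link of variation at most $2$.

The completion is exact except on intervals containing one of the four endpoints of the two arcs. These have posterior probability at most $4\cdot2^{-b}/\sigma$. By (6),
$$
\mathcal R_{\rm TV}(q_M)\le\frac{4L}{M+1}+\frac{4\ell\,2^{-b}}\sigma .
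$$
Taking $b=\lceil\log_2(8\ell/(\sigma\delta))\rceil$ and $M=\lceil8L/\delta\rceil$ gives error at most $\delta$. A single Gaussian is thus corrected to this posterior with $O\big(\ell^2\delta^{-1}\log^2(\ell/(\sigma\delta))\big)$ simulations per draw.

### 6.2 Inverse problems with Gaussian noise

Let $y=F(\theta)+\sigma\varepsilon$, where $\varepsilon$ is standard Gaussian in $\mathbb R^d$ and $F$ is $c_F$-Lipschitz but not necessarily injective. For the uniform completion, Lemma 3 gives
$$
C_b\le\frac{\ell\,c_F^2\,4^{-b}}{2\sigma^2}.
$$
So $b=\lceil\frac12\log_2(1+\ell c_F^2/(\sigma^2\delta))\rceil$ digits per coordinate make the discretization term at most $\delta/2$. The simulation costs in Theorem 1 and Corollary 2 then depend on the noise level only through logarithms.

## 7 Conclusion and perspectives

Used one conditional probability at a time, a surrogate posterior can be recalibrated at a cost quadratic in the number of digits. In the worst case this order is optimal, and simulating in advance is exponentially more expensive.

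The guarantees are averages over data from the model, and give no control under misspecification or on the coverage of credible sets. Each draw needs fresh simulations. Information absent from the scores is recovered by Corollary 1 only without a rate, and no numerical study has been carried out. It remains to find the optimal cost for monotone links, which Theorem 2 does not cover, and an efficient implementation of Algorithm 2.

## 8 Proofs

Write $\lambda(B,h)=-B\log h-(1-B)\log(1-h)$, with $0\log0=0$. This loss is convex in $h$. At an inner node put $\mathcal L_v(h)=\mathbb E_v\lambda(B,h(Y))$, where $\mathbb E_v$ is expectation under $P_v$. Then
$$
\mathbb E_v\,\mathrm{kl}(s_v^*(Y),h(Y))=\mathcal L_v(h)-\mathcal L_v(s_v^*),\qquad\mathcal L_v(s_v^*)\le\log2. \tag{7}
$$
Lemmas 1–3 are proved in Section 8.6.

### 8.1 Proof of Theorem 1

Let $h_v(y)$ be the probability that Algorithm 1 moves right at $v$. The simulations are fresh at each node, so $q_M=Q[h]$. By Lemma 1 and (7), it suffices to prove the following for every inner node and every link $g$ of variation at most $V$:
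$$
\mathcal L_v(h_v)\le\mathcal L_v(g\circ s_v)+\frac{6V}{M+1}, \tag{8}
$$
$$
\mathbb E_v|s_v^*-h_v|\le2\,\mathbb E_v|s_v^*-g\circ s_v|+\frac{2V}{M+1}. \tag{9}
$$
Fix $v$, work under $P_v$, and drop the subscript.

**Step 1: reduction to the circle.** Let $G$ be the distribution function of $S=s(Y)$, and set
$$
U=G(S-)+\xi_0\{G(S)-G(S-)\}.
$$
Then $U$ is uniform and $S=G^{-1}(U)$ almost surely. Define $U_1,\dots,U_M$ in the same way from the simulations. Almost surely, the ranking in the algorithm is that of $U,U_1,\dots,U_M$. We view these as points of $\mathbb R/\mathbb Z$.

Put $e(u)=P(B=1\mid U=u)$. Given the positions, the simulated labels are Bernoulli with parameters $e(U_m)$. The distance from $U$ to the next point in either fixed direction is the minimum of $M$ independent uniforms. Hence the signed displacement $\Delta$ to the selected neighbour is independent of $(B,Y,U)$, and has density
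$$
\tfrac M2(1-|x|)^{M-1},\qquad|x|<1.
$$
In particular $\mathbb E|\Delta|=1/(M+1)$. With $\kappa(u)=\mathbb E\,e(u+\Delta)$, we have
$$
h(Y)=\mathbb E[\kappa(U)\mid B,Y]. \tag{10}
$$

The function $\gamma=g\circ G^{-1}$ has variation at most $V$ on $(0,1)$. Change it on a countable set to make it right-continuous on the circle. We still have $\gamma(U)=g(S)$ almost surely. Its variation measure $\nu$ on the circle has mass at most $2V$, including the jump at $0$. The oscillation of $\gamma$ on a closed arc $W$ is at most $\nu(W)$.

**Step 2: a random arc.** Let $\Lambda\sim\mathrm{Beta}(3,M-2)$, and let $X,X'$ be uniform on $(0,1)$, all independent of one another and of everything above. Given $\Lambda=a$, the variable $\Lambda(X'-X)$ has density $(a-|x|)_+/a^2$. Its unconditional density is therefore
$$
\frac{M(M-1)(M-2)}2\int_{|x|}^1(a-|x|)(1-a)^{M-3}\,da=\frac M2(1-|x|)^{M-1}.
$$
So it has the law of $\Delta$.

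Put $C=U-\Lambda X$ modulo one, and let $W$ be the closed arc with starting point $C$ and length $\Lambda$. Given $(\Lambda,X)$, the point $C$ is uniform. Thus $C,\Lambda,X$ are independent, and $U=C+\Lambda X$ is uniform on the arc given $W$. Consequently
$$
\bar e(W):=P(B=1\mid W)=\int_0^1e(C+\Lambda x)\,dx,
$$
and
$$
\mathbb E[\bar e(W)\mid B,Y,U]=\mathbb E\big[e(U+\Lambda(X'-X))\mid U\big]=\kappa(U).
$$
Together with (10) and Jensen's inequality, this gives
$$
\mathcal L(h)\le\mathbb E\,\lambda(B,\bar e(W)). \tag{11}
$$

**Step 3: comparison with the link.** The conditional probability $\bar e(W)$ minimizes the expected loss among all functions of $W$. Compare it with the constant of Lemma 2, formed from the infimum and supremum of $\gamma$ on $W$. Since $U\in W$,
$$
\mathbb E\,\lambda(B,\bar e(W))\le\mathbb E\,\lambda(B,\gamma(U))+\mathbb E\,\nu(W).
$$
Every point of the circle belongs to $W$ with probability $\mathbb E\Lambda=3/(M+1)$. Hence $\mathbb E\,\nu(W)\le6V/(M+1)$, and (11) yields (8).

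**Step 4: total variation.** By (10), Jensen's inequality and the triangle inequality,
$$
\mathbb E|s^*(Y)-h(Y)|\le\mathbb E|s^*(Y)-\gamma(U)|+\mathbb E|\gamma(U)-\gamma(U+\Delta)|+\mathbb E|\gamma(U+\Delta)-e(U+\Delta)|.
$$
The arc traversed from $U$ to $U+\Delta$ is uniformly positioned, so the middle term is at most $2V\,\mathbb E|\Delta|$. The point $U+\Delta$ is uniform and $e(U)=\mathbb E[s^*(Y)\mid U]$. So the last term equals $\mathbb E|\gamma(U)-e(U)|$, which is at most the first term. This proves (9). ∎

### 8.2 Proof of Corollary 1

Use the monotone link $g(x)=(\lfloor x\rfloor+1)/(m+1)$ on $[0,m+1)$, extended by constants. When $i/m\le s_v<(i+1)/m$ with $i<m$, its value at the refined score is the constant of Lemma 2 for that interval. When $s_v=1$, its value is $1$. Its loss therefore exceeds that of $s_v$ by at most $1/m$. The first claim follows from (1), (3), (7) and (8).

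For the limit, fix $v$ and an integer $n$. Let $\mathcal F_n$ be generated by the first $n$ binary digits of $\iota(Y)$. The probability $P_v(B=1\mid\mathcal F_n)$ is a step function of the refined score, with at most $(m+1)2^n$ pieces. Since $m/M\to0$, (8) shows that the upper limit of the algorithm's loss at $v$ is at most the loss of $P_v(B=1\mid\mathcal F_n)$.

The $\sigma$-fields $\mathcal F_n$ generate $\sigma(Y)$. By martingale convergence and continuity of the binary entropy, the latter loss tends to $\mathcal L_v(s_v^*)$ as $n\to\infty$. The algorithm's loss is always at most $\log2$, by (8) with the constant link $1/2$. Dominated convergence in (1) now gives $\mathcal R(\tilde q_M)\to C_b$, and Lemma 3(i) concludes. ∎

### 8.3 Proof of Theorem 2

For a model in $\mathcal M(V)$, some $g$ makes all terms of (1) vanish for $h=g\circ s$. Then $C_b^{\rm TV}=0$ as well. The upper bounds follow from Theorem 1, because $M\ge5$ and $M+1>T/L$.

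**A random model.** Put $k=\lfloor(V-1)/4\rfloor$ and $\rho=kL/(2T)$. Then $V/9\le k\le V/4$ and $\rho\le1/(8L)$, so $(1-\rho)^L\ge7/8$.

Let $x=x(\theta)\in\{0,1\}^L$ be the word of digits read at the inner nodes. Write $E_0=[0,1/2)$ and $E_1=[1/2,1)$. For each word $w$ of length $t\in\{1,\dots,L\}$, draw *keys* $a_{w,1},\dots,a_{w,k}$ independently and uniformly from $E_{1-w_t}$. Let $\mathcal A_w$ be the set of these keys.

The keys define a model in which the coordinates of $y$ are independent given $\theta$. With probability $1-\rho$, the coordinate $y_t$ is uniform on $E_{x_t}$. With probability $\rho$, it equals $a_{x_{\le t},i}$ for a uniform index $i$.

If $w=x_{<t}$, then almost surely
$$
x_t=\mathbf 1\{y_t\in(E_1\setminus \mathcal A_{w0})\cup \mathcal A_{w1}\}.
$$
This link is a step function altered at no more than $2k$ points, so its variation is at most $4k+1\le V$. The word $x$ is determined by $y$, and the posterior is uniform on the cube with that word. Thus every choice of keys gives a model in $\mathcal M(V)$.

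Let $\hat x$ be the word of the sampler's output. Both risks are at least $P(\hat x\ne x)$; for $\mathcal R$, use data processing and $-\log a\ge1-a$. It suffices to bound this probability from below, averaged over the keys.

**Conditional experiments.** Let $J$ be the set of coordinates at which the observed $y$ uses a key. Put $\tilde x_t=\mathbf 1\{y_t\in E_1\}$. Write $P_0$ and $P_t$ for the laws given $J=\emptyset$ and $J=\{t\}$.

Under $P_0$, the observation $y$ is uniform on $[0,1)^L$ and independent of the keys, and $x=\tilde x$.

Under $P_t$, the observation is again uniform, and $x=\tilde x^{(t)}$, the word $\tilde x$ with its $t$-th digit changed. The keys are obtained from those under $P_0$ by overwriting $a_{w^t,i}$ with $y_t$. Here $w^t=(\tilde x_{<t},1-\tilde x_t)$ and $i$ is an independent uniform index.

Run the sampler in both experiments with the same $y$, the same initial keys and the same random numbers, including those of the simulator. The runs agree until a call selects the overwritten key. Only a call whose word begins with $w^t$ can do so, and it does so with conditional probability $\rho/k$. If $N_t$ counts these calls, then
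$$
P_t(\hat x=x)\le P_0(\hat x=\tilde x^{(t)})+\frac\rho k\,\mathbb E_0N_t .
$$
No word begins with two different $w^t$. Hence $\sum_tN_t$ is at most the total number $N$ of calls. Moreover $\mathbb E_0N\le T/P(J=\emptyset)\le8T/7$. With $p_0=P_0(\hat x\ne\tilde x)$, summation gives
$$
\sum_{t=1}^LP_t(\hat x=x)\le p_0+\frac{8\rho T}{7k}=p_0+\frac{4L}7 .
$$
Keeping only the cases $|J|\le1$, and using $\rho\le1-\rho$,
$$
P(\hat x\ne x)\ge(1-\rho)^Lp_0+\rho(1-\rho)^{L-1}\Big(\frac{3L}7-p_0\Big)
\ge\frac{3\rho L}8=\frac{3kL^2}{16T}\ge\frac{VL^2}{48T}.\qquad∎
$$

### 8.4 Proof of Theorem 3

For each word $w$ of length less than $L$, draw a threshold $\tau_w$ independently and uniformly from $\{1/4,3/4\}$. Given $\theta$ with word $x$, let the $y_t$ be independent. The coordinate $y_t$ is uniform on $[0,\tau_{x_{<t}})$ if $x_t=0$, and uniform on $[\tau_{x_{<t}},1)$ otherwise. Then $x_t=\mathbf 1\{y_t\ge\tau_{x_{<t}}\}$, so each such model lies in $\mathcal M(1)$. As before, $\mathcal R_{\rm TV}\ge P(\hat x\ne x)$.

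The word $x$ is uniform and independent of the table. So the probability that some call begins with $x_{\le n}$ is at most $T2^{-n}$.

Condition on the table, on the sampler's random numbers and on $(x_{\le n},y_{\le n})$. Suppose that no call begins with $x_{\le n}$. The likelihood of the conditioning variables does not involve the thresholds of words that begin with $x_{\le n}$. These thresholds therefore remain independent and uniform, and the pairs $(x_t,y_t)$, $t>n$, are independent and identically distributed.

In each pair, $y_t$ lies in $[1/4,3/4)$ with probability $1/3$. On this interval its density is $2/3$ for both values of $x_t$, so $x_t$ is then a fair coin given $y_t$. No rule guesses all these digits with probability above $(5/6)^{L-n}$. Thus
$$
P(\hat x=x)\le T2^{-n}+(5/6)^{L-n}
$$
on average over the thresholds, which proves the inequality. For the last claim, take $n=L-8$ and use $(5/6)^8<1/4$. ∎

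### 8.5 Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Fix an inner node $v$, a score $s\in\mathcal S$ and a link $g$ of variation at most $V$. Let $h_v(y)$ be the probability that Algorithm 2 moves right, and put $n=M+1=r^2$. Under $P_v$, the triples $(B_m,z_m,\xi_m)$, $0\le m\le M$, are independent and identically distributed, where $B_0$ is the true label of the observation. The occurrence of a given partition is an analytic event, hence universally measurable, so the expectations below are defined.

The law $\mu$ depends only on the pairs $(z_m,\xi_m)$ and is equivariant under their permutation. Jensen's inequality and exchangeability give
$$
\begin{aligned}
\mathcal L_v(h_v)&\le\frac1n\sum_{\tau=0}^M\mathbb E\big[-\log\mu(B_0\mid B_1,\dots,B_\tau)\big]\\
&=\frac1n\sum_{\tau=0}^M\mathbb E\big[-\log\mu(B_\tau\mid B_0,\dots,B_{\tau-1})\big]
=\frac1n\,\mathbb E\big[-\log\mu(B_0,\dots,B_M)\big].
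\end{aligned}\tag{12}
$$

Given the $\xi_m$, a ranking is determined by the comparisons of at most $n^2$ ordered pairs. By Sauer's lemma, there are at most $(n^2+1)^D$ partitions.

Consider the partition induced by $s$. The labels of a block containing $a$ ones receive probability
$$
\int_0^1c^a(1-c)^{r-a}\,dc=\frac1{(r+1)\binom ra}\ge\frac{\max_{0\le c\le1}c^a(1-c)^{r-a}}{r+1}.
$$
In each block, take for $c$ the constant of Lemma 2 formed from the values $g(s(z_m))$. The blocks are consecutive in the order of $s$, so the oscillations of these values sum to at most $V$. Hence
$$
-\log\mu(B_0,\dots,B_M)\le\sum_{m=0}^M\lambda\big(B_m,g(s(z_m))\big)+rV+r\log(r+1)+D\log(n^2+1).
$$
Substitute this in (12), and sum over the nodes using (1) and (7). ∎

**Corollary 2.** We use the following result of Karpinski and Macintyre (1997). Consider a class of sets with $w$ real parameters, defined by one polynomial inequality in the inputs, the parameters and the functions of a Pfaffian chain of length $c$. If the polynomial and the chain have bounded degrees, the VC dimension is $O(c^2w^2)$. A chain is Pfaffian when every partial derivative of each function is a polynomial in the variables, that function and the preceding ones.

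The family (4) has $w=O(Kd^2)$ parameters. After clearing the positive denominators, $s(z)<s(z')$ is an inequality of degree four in exponentials and normal distribution functions. For each $k$ and each of $z,z'$, take one exponential, three normal densities and the three corresponding distribution functions. These form a Pfaffian chain of length $14K$ and bounded degree. Thus $D=O(K^4d^4)$.

Apply Theorem 4 with the scores of any $\phi$ and identity links. By (1) and (3), the sum over inner nodes is at most $\mathcal R(p_G(\cdot\mid\cdot\,;\phi))$. The uniform completion adds $C_b$. The remainder is at most $\delta$ for $r$ of order $L/\delta+\sqrt{DL/\delta}$, up to logarithmic factors. The number of simulations is less than $Lr^2$. ∎

### 8.6 Auxiliary results

**Lemma 1.** *Identity (1) holds, and*
$$
\mathcal R_{\rm TV}(Q[h])\le\sum_{t=1}^L\mathbb E|s^*_{v_t}(Y)-h_{v_t}(Y)|+C_b^{\rm TV}.
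$$

*Proof.* The parameter is in measurable bijection with its sequence of $L$ digits and $\ell$ completed coordinates. The past of this sequence is the current node $v$, and the law of $(\theta,Y)$ given that past is $P_v$. Identity (1) is the chain rule for the divergence between the two laws of this sequence given $Y$.

For the inequality, couple the two sequences maximally at each step, as long as they agree. The probability that they first differ at a given step is at most the expected distance between their conditional laws at that step, taken under the true law. Summing over the steps gives the bound. ∎

**Lemma 2.** *Let $0\le\gamma^-\le\gamma^+\le1$, $\omega=\gamma^+-\gamma^-$ and $c=\gamma^+/(1+\omega)$. Then $\lambda(B,c)\le\lambda(B,\gamma)+\omega$ for all $B\in\{0,1\}$ and $\gamma\in[\gamma^-,\gamma^+]$.*

*Proof.* We have $c\ge\gamma/(1+\omega)$ and $1-c=(1-\gamma^-)/(1+\omega)\ge(1-\gamma)/(1+\omega)$. Take logarithms and use $\log(1+\omega)\le\omega$. ∎

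**Lemma 3.** *(i) For the surrogate completion, $\mathcal R(p)<\infty$ implies $C_b\to0$ as $b\to\infty$.*

*(ii) For the uniform completion, $C_b\le\sum_{j=1}^\ell\mathbb E\,\mathrm{KL}(f_\theta,f_{\theta^{(j)}})$, where $\theta^{(j)}$ is obtained by redrawing $\theta_j$ uniformly in its dyadic interval of length $2^{-b}$.*

*Proof.* (i) Let $K_j$ be the divergence between the true and the truncated surrogate laws of $\theta_j$ given $(\theta_{<j},Y)$. It is integrable by (3). Let $K_{j,b}$ be the divergence between the corresponding laws of the first $b$ digits. The chain rule gives $C_b=\sum_j\mathbb E(K_j-K_{j,b})$. Since the dyadic partitions increase and generate the Borel sets, $K_{j,b}$ increases to $K_j$. Dominated convergence concludes.

(ii) At a terminal node $v$, the uniform completion is the law of $\theta_j$ under $P_v$. The contribution of $v$ is therefore the mutual information of $\theta_j$ and $Y$ under $P_v$. This is the expected divergence between the law of $Y$ given $\theta_j$ and the law of $Y$. These two laws are the averages of $f_\theta$ and $f_{\theta^{(j)}}$ over $\theta_{>j}$ and the redrawn coordinate. Joint convexity of the divergence gives the bound. ∎
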